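\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\pn}{p_{\mathrm{noise}}}
\newcommand{\pout}{\widetilde p^{\,S}_{\mathrm{pre}}}
\newcommand{\og}{\overline g}
\newcommand{\of}{\overline f}
\newcommand{\hc}{\mathring h}

\title{Error Bounds for Conditional Diffusion Guidance:\\ A Relative Entropy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

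\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Wasserstein guarantee of Guo, Tang and Xu for diffusion guidance under a hard constraint. The original argument uses Malliavin calculus to compare, point by point, the guidance fields of the exact and the pretrained model. We need only an averaged comparison, and it follows from Girsanov's formula and the fact that conditioning on an event of probability $\rho$ multiplies relative entropy by at most $1/\rho$. This removes four of the ten hypotheses and one of the three error terms, and gives explicit constants. The total variation guarantee follows from the same estimate. We also correct the treatment of the initial distribution in both results, and show that the Wasserstein error caused by the score grows at most like $\sqrt{\log(1/\rho)}$ for rare events.
\end{abstract}

\section{Introduction}

In stress testing and rare-event simulation, a generative model must produce samples that lie in a given set $S$. For a pretrained diffusion model $\{Y_t\}_{0\le t\le T}$, Doob's transform achieves this by adding to the drift a multiple of $\nabla\log h$, where
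\[
h(t,y)=\mathbb P(Y_T\in S\mid Y_t=y).
\]
Guo, Tang and Xu \cite{GTX} learn this field from trajectories of the pretrained model. They bound the distance between the resulting output law $\pout$ and the conditioned data law $\pd^S$. Their main estimate \cite[Theorem 4.6]{GTX} reads
\begin{equation}\label{eq:GTX}
W_2(\pd^S,\pout)\le e^{-\Lambda T}\,W_2(p(T,\cdot),\pn)+C(\varepsilon+\eta+\gamma),
\end{equation}
with $C$ independent of $T$. Here $p(T,\cdot)$ is the law of the noised data, $\Lambda$ is a contraction rate, $\varepsilon$ is the score error, $\eta$ is the guidance error, and $\gamma$ is the error in a first variation process. A companion result \cite[Theorem 4.4]{GTX} treats total variation.

The difficulty is that $h$ belongs to the pretrained model, whereas the target is generated by the corresponding function $\hc$ of the exact model. Both $\nabla\log h$ and $\nabla\log\hc$ become singular as $t\to T$, and their difference has to be controlled. In \cite{GTX} this is done by estimating $h-\hc$, representing the two gradients with Malliavin weights, perturbing the weights, and dividing by $\hc$. These steps require hypotheses on the growth of $\nabla\log h$, on the first variation processes, and on negative moments of $\hc$.

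\paragraph{Our work and contribution.}
We never estimate $h-\hc$ or $\nabla h-\nabla\hc$. The mean squared difference between the drifts of the two \emph{conditioned} processes is controlled by their relative entropy. That entropy is at most $1/\rho$ times the relative entropy of the \emph{unconditioned} processes, where $\rho=\pd(S)$, and the latter is the score matching error. We apply this on every terminal window $[t,T]$ (Lemma \ref{lem:key}), which is what makes the final constant independent of $T$. The usual synchronous coupling then gives
\begin{equation}\label{eq:intro}
W_2(\pd^S,\pout)\le e^{-\Lambda T}\,W_2(p^S(T,\cdot),\pn)+\frac{\eta+(2+\rho^{-1/2})\,\varepsilon}{\kappa_1+\kappa_2}.
\end{equation}
Here $\kappa_1,\kappa_2$ are the log-concavity constants of \cite{GTX}, and $p^S(T,\cdot)$ is the law of the noised \emph{conditioned} data. The whole argument consists of Lemma \ref{lem:key} and the two steps in the proof of Theorem \ref{thm:W2}. No result of \cite{GTX} is used.

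Two points in the original statement need repair. First, the conditioned exact process starts from $p^S(T,\cdot)$, while the coupling in \cite{GTX} starts it from $p(T,\cdot)$. This explains the first term of \eqref{eq:intro}. The two terms differ by $O(e^{-\Lambda T})$, and Corollary \ref{cor:GTX} deduces \eqref{eq:GTX} as printed. Second, the hypothesis $\kappa_2>0$ cannot hold all the way to time $T$. Our proof does not exploit this, and it covers the case $\kappa_2=0$, which does occur. Section \ref{sc:repair} justifies both points.

\paragraph{Literature review.}
Synchronous coupling under log-concavity is standard for diffusion models \cite{GNZ,TZ}, and our first step is a pathwise form of the first step in \cite{GTX}. The identity between entropy and drift energy is classical \cite{Fol,Leo}, and underlies the analysis of unconditional samplers in \cite{Chen}. The closest precedent we know for our use of it is the stability theory of entropic transport: Greco and Tamanini \cite{GT} bound differences of gradients of Schr\"odinger potentials by the relative entropy of two bridges. There a marginal is perturbed, while here the reference dynamics are perturbed and the conditioning event is fixed.

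Among recent works on guidance, Chang et al.\ \cite{Chang} prove Wasserstein rates when the $h$ function of the exact model is learned directly and the terminal weight is bounded below. Zhu et al.\ \cite{Zhu} obtain a total variation bound with a factor $1/\rho$ for a training-free sampler. Jaiswal and Farooque \cite{JF} discuss the gap between $h$ and $\hc$ as targets of estimation. The bias caused by not tilting the initial law is known in fine-tuning; see \cite[Section 4.2]{DE} and \cite[Appendix G.2]{DEFT}.

\paragraph{Organization of the paper.}
Section \ref{sc:back} fixes the model, and Section \ref{sc:cond} proves the key estimate. Section \ref{sc:theory} derives the two error bounds and compares them with the original statements. Section \ref{sc:ext} improves the dependence on $\rho$.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the supremum norm and $W_2$ for the quadratic Wasserstein distance. We set $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $\KL(P,Q)=\E_P\log(dP/dQ)$, so Pinsker's inequality is $\TV\le\sqrt{\KL/2}$. A positive function $q$ is $\kappa$-strongly log-concave if $\log q(x)+\kappa|x|^2/2$ is concave; we allow $\kappa=0$.

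\section{Background on diffusion models}\label{sc:back}

The data are noised by
\[
dX_t=f(t,X_t)\,dt+g(t)\,dW_t,\qquad X_0\sim\pd,
\]
where $g$ is continuous and positive on $[0,T]$. Let $p(t,\cdot)$ be the density of $X_t$, let $s_{\theta_*}$ be the learned score, and put
\[
\og(t):=g(T-t),\qquad \tau(t):=\int_t^T\og(u)^2\,du,\qquad
\xi(t,y):=s_{\theta_*}(T-t,y)-\nabla\log p(T-t,y).
\]
All backward processes below solve an equation $dY_t=b(t,Y_t)\,dt+\og(t)\,dB_t$ for $t<T$ and are continuous up to $T$, so we specify them by their drift $b$. The \emph{exact} and \emph{pretrained} models have the respective drifts
\[
\of^\circ(t,y):=-f(T-t,y)+\og(t)^2\nabla\log p(T-t,y),\qquad \of:=\of^\circ+\og^2\xi .
\]
Let $P^\circ$ be the path law of the exact model started from $p(T,\cdot)$. It is the law of $\{X_{T-t}\}_{0\le t\le T}$ \cite{HP}. Let $P$ be the path law of the pretrained model started from $\pn$.

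The two standard examples \cite{Song}, parametrized as in \cite{GTX}, are the following.
\begin{itemize}[itemsep=2pt]
\item (VE): $f=0$, $g(t)^2=2t+\epsilon_0$ with $\epsilon_0>0$, and $\pn=\mathcal N(0,T^2I)$.
\item (VP): $f(t,x)=-\frac12g(t)^2x$, $g(t)^2=\beta_0+(\beta_1-\beta_0)t/T$ with $\beta_1>\beta_0>0$, and $\pn=\mathcal N(0,I)$.
\end{itemize}
In both, for each $t$ there is a standard Gaussian vector $Z$, independent of $X_0$, with
\begin{equation}\label{eq:gauss}
X_t=a_tX_0+\sqrt{v_t}\,Z .
\end{equation}
For VE, $a_t=1$ and $v_t=t^2+\epsilon_0t$. For VP, $a_t^2=1-v_t=\exp(-\int_0^tg^2)$.

We use Girsanov's theorem in the following classical form \cite{Fol,Leo}. We recall the proof because our drifts may blow up at time $T$.

\begin{lemma}\label{lem:gir}
Let $R,R'$ be laws on $C([t,T];\R^d)$ with drifts $b$ and $b+\og^2w$ and initial laws $R_t,R'_t$. If $b,w$ are Borel and locally bounded on $[t,T)\times\R^d$, then
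\[
\KL(R,R')=\KL(R_t,R'_t)+\frac12\,\E_R\int_t^T\og(u)^2|w(u,Y_u)|^2\,du .
\]
\end{lemma}

\begin{proof}
Stop the paths at $T_n:=\inf\{u\ge t:|Y_u|\ge n\}\wedge(T-1/n)$. The drifts are bounded before $T_n$, so Girsanov's theorem gives the identity for the stopped laws, with $T_n$ as upper limit of integration. The $\sigma$-fields of the stopped paths increase, and they generate the Borel $\sigma$-field because paths are continuous on $[t,T]$. Hence the relative entropies increase to $\KL(R,R')$. The right side converges by monotone convergence.
\end{proof}

\section{Diffusion guidance by conditioning}\label{sc:cond}

\subsection{The conditioned processes and the sampler}

Fix a Borel set $S$ with $\rho:=\pd(S)>0$, and let $A:=\{Y_T\in S\}$. Write $P^{\circ,S}:=P^\circ(\cdot\mid A)$, with expectation $\E^{\circ,S}$. Its terminal law is $\pd^S:=\pd(\cdot\mid S)$. Its initial law, denoted $p^S(T,\cdot)$, is the law of $X_T$ given $X_0\in S$.

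Let $\hc(t,y)$ and $h(t,y)$ be the probabilities of $A$ for the exact and the pretrained model started at $(t,y)$. Given an approximation $\mu$ of $\nabla\log h$, the \emph{sampler} has drift $\of+\og^2\mu$ and some initial law $\nu$. We call its terminal law $\pout$. The algorithms CDG-ML and CDG-MCL of \cite{GTX} correspond to two choices of $\mu$, with $\nu=\pn$.

Throughout, we take for granted the qualitative regularity on which the construction in \cite{GTX} also rests. The exact model, the pretrained model and the sampler are well posed from every starting point. Their drifts are Borel and locally bounded on $[0,T)\times\R^d$, and $\of^\circ$ is locally Lipschitz in $y$ there. The functions $h$ and $\hc$ are positive and $C^{1,2}$ on the same set. No constant from these conditions enters a bound.

The next lemma is Doob's transform \cite[IV.39]{RW}.

\begin{lemma}\label{lem:doob}
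Let $R$ be the law of the pretrained model on $[t,T]$, with any initial law. Then $R(\cdot\mid A)$ has drift $\of+\og^2\nabla\log h$. The same holds for the exact model, with drift $b^\circ:=\of^\circ+\og^2\nabla\log\hc$.
\end{lemma}

\begin{proof}
By the Markov property, the density process of $R(\cdot\mid A)$ with respect to $R$ is $M_u=h(u,Y_u)/R(A)$. It is a martingale, so It\^o's formula reduces to $dM_u=M_u\,\og(u)\nabla\log h(u,Y_u)\cdot dB_u$. Apply Girsanov's theorem on $[t,u]$ for each $u<T$. The exact model is treated identically.
\end{proof}

\subsection{Stability of the guided drift}

Set
\[
D:=\xi+\nabla\log h-\nabla\log\hc,\qquad r:=\mu-\nabla\log h .
\]
The conditioned exact model, the conditioned pretrained model and the sampler then have the respective drifts
\[
b^\circ,\qquad b^\circ+\og^2D,\qquad b^\circ+\og^2(D+r).
\]
The following estimate replaces the Malliavin analysis.

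\begin{lemma}\label{lem:key}
Suppose that $\E_{P^\circ}|\xi(u,Y_u)|^2\le\varepsilon^2$ for all $u<T$. Then for every $t\in[0,T)$,
\begin{equation}\label{eq:key}
\E^{\circ,S}\int_t^T\og(u)^2|D(u,Y_u)|^2\,du\le\frac{\varepsilon^2}{\rho}\,\tau(t).
\end{equation}
\end{lemma}

\begin{proof}
Start the exact and the pretrained model at time $t$ from the same law $p(T-t,\cdot)$, and let $R$ and $R'$ be their laws on $[t,T]$. Then $R$ is the restriction of $P^\circ$ to this window, and $R(A)=\rho$. The chain rule for the partition $\{A,A^c\}$ writes $\KL(R,R')$ as a sum of three nonnegative terms, one of which is $\rho\,\KL(R(\cdot\mid A),R'(\cdot\mid A))$. Applying Lemma \ref{lem:gir} to the conditioned pair and to the unconditioned pair, we get
\begin{equation}\label{eq:chain}
\frac12\,\E^{\circ,S}\int_t^T\og^2|D|^2\,du
\;\le\;\KL\big(R(\cdot\mid A),R'(\cdot\mid A)\big)
\;\le\;\frac{\KL(R,R')}{\rho}
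\;\le\;\frac{\varepsilon^2\tau(t)}{2\rho},
\end{equation}
which is \eqref{eq:key}.
\end{proof}

\section{Theoretical results}\label{sc:theory}

\subsection{Total variation bounds}

Let $\nu_0^S(dy):=h(0,y)\,\pn(dy)/P(A)$ be the initial law of $P(\cdot\mid A)$.

\begin{theorem}\label{thm:TV}
Suppose that $\E_{P^\circ}|\xi(t,Y_t)|^2\le\varepsilon^2$ for all $t<T$, and that $|r|_\infty\le\eta$. For every initial law $\nu$,
\begin{equation}\label{eq:TV}
\TV(\pd^S,\pout)\le\TV(p^S(T,\cdot),\nu)+\frac12\Big(\frac{\varepsilon}{\sqrt\rho}+\eta\Big)\sqrt{\tau(0)} .
\end{equation}
In particular, for $\nu=\nu_0^S$,
\begin{equation}\label{eq:TV2}
\TV(\pd^S,\pout)\le\frac1\rho\,\TV(p(T,\cdot),\pn)+\Big(\frac{\varepsilon}{\rho}+\frac\eta2\Big)\sqrt{\tau(0)} .
\end{equation}
\end{theorem}

\begin{remark}[Comparison to the original bound]
The bound in \cite[Theorem 4.4]{GTX} is
\[
\frac{3}{2\rho}\,\TV(p(T,\cdot),\pn)+\Big(\frac{3\varepsilon}{2\rho}+\eta\Big)\sqrt{T/2}.
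\]
Its proof tacitly takes $\nu=\nu_0^S$, and it omits the factor $\sup g$ that appears in \cite[Lemma 4.3]{GTX}. With $\nu=\nu_0^S$ and $g\le1$, it follows from \eqref{eq:TV2}, since $3/(2\sqrt2)>1$. For $\nu=\pn$ one should use \eqref{eq:TV}. If \eqref{eq:gauss} holds and $\pn=\mathcal N(0,\sigma^2I)$, convexity gives
\[
\KL(p^S(T,\cdot),\pn)\le\frac{a_T^2\,\E|X_0|^2}{2\rho\sigma^2}+\frac d2\Big(\frac{v_T}{\sigma^2}-1-\log\frac{v_T}{\sigma^2}\Big).
\]
For data with a second moment, the first term of \eqref{eq:TV} is therefore $O(1/T)$ for VE and exponentially small for VP.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
First let $\nu=p^S(T,\cdot)$. By Lemma \ref{lem:gir}, Minkowski's inequality and Lemma \ref{lem:key}, the relative entropy of $P^{\circ,S}$ with respect to the path law of the sampler is
\[
\frac12\,\E^{\circ,S}\int_0^T\og^2|D+r|^2\,dt\le\frac12\Big(\frac\varepsilon{\sqrt\rho}+\eta\Big)^2\tau(0).
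\]
Pinsker's inequality gives \eqref{eq:TV} in this case. Passing to another initial law $\nu$ moves the output by at most $\TV(p^S(T,\cdot),\nu)$.

For \eqref{eq:TV2}, note that if $P_1,P_2$ have densities $q_1,q_2$ with respect to a common measure and $P_1(A)\ge P_2(A)>0$, then
\[
\TV\big(P_1(\cdot\mid A),P_2(\cdot\mid A)\big)=\int_A\Big(\frac{q_1}{P_1(A)}-\frac{q_2}{P_2(A)}\Big)_+\le\frac{\TV(P_1,P_2)}{P_1(A)} .
\]
Apply this to $P^\circ$ and $P$ in the appropriate order, and take initial marginals. With Lemma \ref{lem:gir} and Pinsker's inequality, this gives
\[
\rho\,\TV(p^S(T,\cdot),\nu_0^S)\le\TV(P^\circ,P)\le\TV(p(T,\cdot),\pn)+\tfrac12\varepsilon\sqrt{\tau(0)} .
\]
Insert this in \eqref{eq:TV} and use $\rho\le\sqrt\rho$.
\end{proof}

\subsection{Wasserstein bounds}

\begin{assump}\label{as:W}~
\begin{enumerate}[itemsep=2pt]
\item[(a)] There are $m>0$ and a continuous function $\lambda\ge m\og^2$ on $[0,T]$ such that the field $\Psi:=\of^\circ+\og^2\nabla\log h$ satisfies
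\[
(x-y)\cdot(\Psi(t,x)-\Psi(t,y))\le-\lambda(t)|x-y|^2\qquad\text{for all }x,y\text{ and }0<t<T.
\]
\item[(b)] $|\xi|_\infty\le\varepsilon$ and $|r|_\infty\le\eta$.
\end{enumerate}
\end{assump}

This is weaker than \cite[Assumption 4.5]{GTX}, which has ten parts. In the original numbering, six of them are:
\begin{enumerate}[itemsep=1pt,leftmargin=3.5em]
\item[(i)] $W_2(p(T,\cdot),\pn)<\infty$;
\item[(ii)] $(x-y)\cdot(f(t,x)-f(t,y))\ge\alpha|x-y|^2$, with $\alpha>0$;
\item[(iii)] every $p(t,\cdot)$ is $\kappa_1$-strongly log-concave, with $\kappa_1>0$;
\item[(iv)] $|\xi|_\infty\le\varepsilon$, with $\varepsilon$ sufficiently small;
\item[(v)] every $h(t,\cdot)$, $t<T$, is $\kappa_2$-strongly log-concave, with $\kappa_2>0$;
\item[(vii)] $|r|_\infty\le\eta$.
\end{enumerate}
Conditions (iv) and (vii) give (b). Adding the inequalities in (ii), (iii) and (v) gives (a), with
\begin{equation}\label{eq:lambda}
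m=\kappa_1+\kappa_2,\qquad \lambda(t)=\alpha+m\,\og(t)^2\ \ge\ \Lambda:=\alpha+(\kappa_1+\kappa_2)\inf g^2 .
\end{equation}
We do not use the other four parts. They are a growth bound on $\nabla\log h$ (vi), two bounds on first variation processes (viii)--(ix), the second of which defines $\gamma$, and negative moment bounds on $\hc$ (x). Nor do we need $\varepsilon$ to be small.

\begin{theorem}\label{thm:W2}
Under Assumption \ref{as:W}, for every initial law $\nu$,
\begin{equation}\label{eq:W2}
W_2(\pd^S,\pout)\le e^{-\int_0^T\lambda(t)dt}\,W_2(p^S(T,\cdot),\nu)+\frac{\eta+(2+\rho^{-1/2})\,\varepsilon}{m}.
\end{equation}
\end{theorem}

\begin{remark}[The constant]
The factor $\rho^{-1/2}$ is not a new cost. The constant in \cite{GTX} depends on the bound $\E^{\circ,S}[\hc(t,Y_t)^{-3/2}]\le K$ in (x). Since $\E^{\circ,S}[\hc(t,Y_t)^{-1}]=1/\rho$, Jensen's inequality gives $\rho^{-1/2}\le K^{1/3}$.
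\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:W2}]
We may assume that $W_2(p^S(T,\cdot),\nu)<\infty$.

\smallskip\noindent\textbf{Step 1.}
Let $V$ be the sampler. Let $U$ have drift $b^\circ$ and the same Brownian motion, with $(U_0,V_0)$ an optimal coupling of $p^S(T,\cdot)$ and $\nu$ that is independent of the Brownian motion. Since $b^\circ$ is locally Lipschitz, the equation for $U$ has pathwise uniqueness. By Lemma \ref{lem:doob}, $U$ thus exists up to time $T$ and has law $P^{\circ,S}$. In particular $U_T\sim\pd^S$ and $V_T\sim\pout$.

The drifts of $U$ and $V$ are $\Psi+\og^2(\xi-D)$ and $\Psi+\og^2(\xi+r)$. The noise cancels in $U-V$, so Assumption \ref{as:W} gives, pathwise and for almost every $t$,
\[
\frac{d}{dt}|U_t-V_t|\le-\lambda(t)|U_t-V_t|+\og(t)^2\big(2\varepsilon+\eta+|D(t,U_t)|\big).
\]
Put $k(t):=\og(t)^2e^{-m\tau(t)}$. We have $\int_t^T\lambda\ge m\tau(t)$, and $\int_0^Tk\le1/m$ because $\tau'=-\og^2$. Gr\"onwall's inequality and continuity at $T$ yield
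\begin{equation}\label{eq:path}
|U_T-V_T|\le e^{-\int_0^T\lambda}\,|U_0-V_0|+\frac{2\varepsilon+\eta}{m}+\int_0^Tk(t)\,|D(t,U_t)|\,dt .
\end{equation}

\smallskip\noindent\textbf{Step 2.}
Write $e^{-m\tau(t)}=\int_{\tau(t)}^\infty me^{-mz}\,dz$. Each set $\{t:\tau(t)\le z\}$ is a terminal window, so Tonelli's theorem and Lemma \ref{lem:key} give
\begin{align*}
\E\int_0^Tk(t)|D(t,U_t)|^2\,dt
&=\int_0^\infty me^{-mz}\;\E\int_{\{t:\,\tau(t)\le z\}}\og(t)^2|D(t,U_t)|^2\,dt\,dz\\
&\le\frac{\varepsilon^2}{\rho}\int_0^\infty mz\,e^{-mz}\,dz=\frac{\varepsilon^2}{m\rho}.
\end{align*}
By Cauchy--Schwarz and $\int_0^T k\le1/m$, the last term of \eqref{eq:path} has $L^2$ norm at most $\varepsilon/(m\sqrt\rho)$. Taking $L^2$ norms in \eqref{eq:path} proves \eqref{eq:W2}.
\end{proof}

To put this in the form of \cite[Theorem 4.6]{GTX}, we use two standard facts about a $\kappa$-strongly log-concave density $q$ with $\kappa>0$. The first is Talagrand's inequality $W_2(q',q)^2\le(2/\kappa)\KL(q',q)$, valid for every law $q'$ \cite{OV}. The second is that if $X\sim q$ and $Z$ is an independent standard Gaussian, then $aX+\sqrt vZ$ has an $(a^2/\kappa+v)^{-1}$-strongly log-concave density \cite{BL}.

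\begin{corollary}\label{cor:GTX}
Let $\nu=\pn$.
\begin{enumerate}[itemsep=3pt]
\item Assume (i)--(v) and (vii), allowing $\kappa_2=0$ and any $\varepsilon$. Put $C_0:=(2+\rho^{-1/2})/(\kappa_1+\kappa_2)$ and $c_0:=\sqrt{2\log(1/\rho)/\kappa_1}$. Then \eqref{eq:intro} holds, and
\begin{equation}\label{eq:cor}
W_2(\pd^S,\pout)\le e^{-\Lambda T}\big(W_2(p(T,\cdot),\pn)+c_0\big)+C_0(\varepsilon+\eta).
\end{equation}
For any $\gamma>0$, \eqref{eq:GTX} therefore holds with $C=C_0+c_0$ as soon as $e^{-\Lambda T}\le\varepsilon+\eta+\gamma$. It holds for all $T$ with $C=C_0+c_0/(\varepsilon+\eta+\gamma)$.

\item Consider the VE or VP model, with $\pd$ being $\kappa$-strongly log-concave for some $\kappa\ge1$. Assume (iv), (v) and (vii), allowing $\kappa_2=0$ for VP. There are $c,C>0$, independent of $T$, $\varepsilon$ and $\eta$, such that
\[
W_2(\pd^S,\pout)\le C\Big(e^{-cT}\sqrt{\E|X_0|^2}+\varepsilon+\eta\Big).
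\]
\end{enumerate}
\end{corollary}

\begin{proof}
1. Theorem \ref{thm:W2} and \eqref{eq:lambda} give \eqref{eq:intro}. Since $p^S(T,\cdot)\le p(T,\cdot)/\rho$, Talagrand's inequality gives $W_2(p^S(T,\cdot),p(T,\cdot))\le c_0$. The triangle inequality then yields \eqref{eq:cor}.

2. By \eqref{eq:gauss}, $p(t,\cdot)$ is log-concave for VE and $1$-strongly log-concave for VP. So (a) holds with $\lambda=m\og^2$, where $m=\kappa_2$ for VE and $m=\kappa_2+\frac12$ for VP. Hence $\int_0^T\lambda$ is at least $\kappa_2T^2\ge\kappa_2(T-\frac14)$ for VE, and at least $\beta_0T/2$ for VP. Coupling through the Gaussian vector in \eqref{eq:gauss} gives
\[
W_2(p^S(T,\cdot),\pn)\le\sqrt{\E|X_0|^2/\rho}+\sqrt d\,\max(1,\epsilon_0/2)
\]
for every $T$. Now apply \eqref{eq:W2}.
\end{proof}

\subsection{Log-concavity of $h$ and the initial distribution}\label{sc:repair}

This subsection is not needed for the proofs above. It explains why we allow $\kappa_2=0$ and why our bounds involve $p^S(T,\cdot)$.

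\begin{proposition}\label{prop:repair}~
\begin{enumerate}[itemsep=2pt]
\item If $\pd$ has a density and $\xi$ is bounded, then (v) fails for every $\kappa_2>0$.
\item Let $d=1$, $\pd=\mathcal N(0,1)$ and $S=(0,\infty)$. Take either the VP model, or $f(t,x)=\alpha x$ and $g=1$. If $\xi=r=0$ and $\nu=\pn=p(T,\cdot)$, then $\pout\ne\pd^S$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $R'$ be the law of the pretrained model started from $p(T,\cdot)$. By martingale convergence, $h(t,Y_t)\to1_A$ almost surely under $R'$ as $t\to T$. By Lemma \ref{lem:gir}, $P^\circ\ll R'$. So $h(t,U_t)\to1$ and $h(t,U'_t)\to1$ almost surely, for independent $U,U'\sim P^{\circ,S}$. Condition (v) gives
\[
0\ge\log h\Big(t,\frac{U_t+U_t'}2\Big)\ge\frac{\log h(t,U_t)+\log h(t,U'_t)}2+\frac{\kappa_2}8|U_t-U'_t|^2 .
\]
If $\kappa_2>0$, letting $t\to T$ forces $U_T=U'_T$ almost surely. Then $\pd^S$ is a point mass, a contradiction.

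2. Given $X_T=y$, the variable $X_0$ is Gaussian, with fixed variance and with mean a positive multiple of $y$. Hence both $\hc(0,y)$ and $\psi(y):=\E[X_0\mid X_T=y,\,X_0>0]$ are strictly increasing in $y$; indeed $\psi'$ is a positive multiple of a conditional variance. By Lemma \ref{lem:doob}, the mean of $\pout$ is $\E\psi(X_T)$. The mean of $\pd^S$ is $\E[\psi(X_T)\hc(0,X_T)]/\E\hc(0,X_T)$. This is strictly larger, because two strictly increasing functions of $X_T$ have positive covariance.
\end{proof}

Part 2 shows that the bound of \cite[Theorem 4.4]{GTX} can fail for $\nu=\pn$. It also shows that $c_0$ cannot be deleted from \eqref{eq:cor}, since in that example $h(t,\cdot)$ is a Gaussian distribution function and hence log-concave. Adding a constant to the score preserves this form of $h$, so Assumption \ref{as:W} is also satisfied by models with $\xi\ne0$.

By part 1, the VE case of Corollary \ref{cor:GTX} is vacuous, like its counterpart in \cite{GTX}. Theorem \ref{thm:W2} still applies to VE when $\kappa_2=0$, with $\lambda=\kappa\og^2/(1+\kappa\tau)$. In that case \eqref{eq:W2} holds with contraction factor $(1+\kappa\tau(0))^{-1}$ and $1/m=\kappa^{-1}+\tau(0)$.

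\section{Extension to rare events}\label{sc:ext}

It is argued in \cite[Remark 4.7]{GTX} that the Wasserstein error should be insensitive to the rarity of $S$. The constant there nevertheless depends on $K\ge\rho^{-3/2}$. Sharpening the middle of \eqref{eq:chain} gives a quantitative form of that assertion.

\begin{proposition}
If $|\xi|_\infty\le\varepsilon$, then \eqref{eq:key} holds with $6+32\log(1/\rho)$ in place of $1/\rho$. Consequently, \eqref{eq:W2} holds with $\sqrt{6+32\log(1/\rho)}$ in place of $\rho^{-1/2}$.
\end{proposition}

\begin{proof}
Take $R,R'$ as in the proof of Lemma \ref{lem:key}. Put $Q:=R(\cdot\mid A)$, $L:=\log(1/\rho)$ and $v:=\varepsilon^2\tau(t)$; we may assume $v>0$. By Girsanov's theorem,
\[
\ell:=\log\frac{dR}{dR'}=N+\tfrac12\langle N\rangle,\qquad N:=-\int_t^T\og(u)\,\xi(u,Y_u)\cdot dB_u,\qquad\langle N\rangle\le v .
\]
Let $(\ell',N')$ be the same variables evaluated on a second path. By Jensen's inequality,
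\[
\KL(Q,R'(\cdot\mid A))=\E_Q\ell+\log\E_Qe^{-\ell}\le J:=\log\E_{Q\otimes Q}\,e^{\ell-\ell'} .
\]
By the first inequality in \eqref{eq:chain}, it suffices to show that $J\le(3+16L)v$. We use $Q\otimes Q\le e^{2L}R\otimes R$.

Suppose that $v\ge1/8$. Since $\E_Re^{\ell}\le e^v$ and $\E_Re^{-\ell}=1$, we get $J\le2L+v\le(1+16L)v$.

Suppose that $v<1/8$. For every real $\theta$ we have $\E_{R\otimes R}\,e^{\theta(N-N')}\le e^{\theta^2v}$. Averaging over $\theta\sim\mathcal N(0,1/(4v))$ gives $\E_{R\otimes R}\,e^{(N-N')^2/(8v)}\le\sqrt2$. By symmetry, $e^{\ell-\ell'}$ may be replaced in $J$ by
\[
\cosh(\ell-\ell')\le e^{(\ell-\ell')^2/2}\le e^{(N-N')^2+v^2/4}.
\]
Since $8v<1$, Jensen's inequality yields
\[
J\le\frac{v^2}4+8v\log\E_{Q\otimes Q}\,e^{(N-N')^2/(8v)}\le\frac{v^2}4+8v\big(2L+\log\sqrt2\big)\le(3+16L)v .
\]
The last assertion follows because $\rho$ enters the proof of Theorem \ref{thm:W2} only through \eqref{eq:key}.
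\end{proof}

\end{document}
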